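# Model Selection and Sharp Adaptive Minimaxity under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic risk of estimating a sparse $n$-dimensional mean in Gaussian noise with unit variances and an unknown correlation matrix $\Sigma$. Only two spectral bounds are given: the smallest eigenvalue is at least $1-r$, and the eigenvalues of size at least $t$ sum to at most $T(t)$. We consider strong and weak $l_p$ balls, $p<2$, whose effective sparsity $k$ lies between a power of $\log n$ and $n^{1-b}$. Adaptation to $k$ changes the squared threshold $2\log(n/k)$ in the sharp minimax risk to
$$2\max\{\log(n/k),\ r\log T(k)\},$$
provided this quantity is stable when $k$ changes by logarithmic factors. Sharp adaptive minimaxity over such a class is possible if and only if $\operatorname{tr}\Sigma^{1+1/r}\le n^{1/r+o(1)}$ throughout the class. For $r=1$ the optimum is attained by a model size penalty between $2k\log(n/k)$ and $2k\log n$. When $0<r<1$ and only the smallest eigenvalue is constrained, we find the exact risk of the best size penalty. It is strictly suboptimal at every polynomial sparsity, and a rule that looks for a gap in the order statistics is optimal.

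**Keywords:** adaptation; correlated noise; FDR; minimax estimation; model selection; thresholding.

**AMS Subject Classification:** Primary 62C20, Secondary 62G20.

# 1 Introduction

Suppose that we observe
$$y=\theta+z,\qquad z\sim N(0,\Sigma), \tag{1}$$
where $\theta\in\mathbb R^n$ is sparse and $\Sigma$ is an unknown correlation matrix. We wish to estimate $\theta$ under quadratic loss without knowing how sparse it is.

For $\Sigma=I$ this problem is well understood. The minimax risk over $k$-sparse vectors is asymptotically $2k\log(n/k)$. The RIC penalty $2k\log n$ of Foster and George (1994), which corresponds to the Bonferroni correction, misses this constant. Abramovich, Benjamini, Donoho and Johnstone (2006) showed that false discovery rate (FDR) thresholding attains it adaptively. Wu and Zhou (2013) proved their conjecture that the penalty $2k\log(n/k)$ does so too, and showed that 2 is the only multiplier that works.

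Much of the interest in these results comes from applications, such as gene expression studies, in which the coordinates are correlated in an unknown way. If $k$ is known, correlation does no harm, since the risk of a fixed threshold depends only on the marginal laws. If $k$ is unknown, it must be inferred from the number of large observations, and correlated noise can produce many of these at once. This raises two questions. How much of the gain of FDR over Bonferroni survives dependence? And is a penalty on the model size still the right way to obtain it?

We answer both questions with exact constants, for classes of correlation matrices defined by spectral bounds. The table shows some special cases. Here $\theta$ has at most $k=n^\alpha$ nonzero entries, $0<\alpha<1$. The risk at $\theta=0$ is required to be at most a power of $\log n$, as it is for any estimator that adapts to very sparse signals. Each entry is the limit of the best worst-case risk divided by $2k\log n$.

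| Information on $\Sigma$ | All estimators | Model size penalties |
|---|---|---|
| $\Sigma=I$ | $1-\alpha$ | the same |
| $\lambda_{\max}\le n^\beta$ | $1$ if $\alpha<\beta$; $\ 1-\alpha$ if $\alpha>\beta$ | the same |
| $\lambda_{\min}\ge 1-r$, $0<r<1$ | $\max\{1-\alpha,r\}$ | $1$ if $\alpha\le r$; $\ \big(\sqrt{r\alpha}+\sqrt{(1-r)(1-\alpha)}\big)^2$ if $\alpha>r$ |
| none | $1$ | the same |

With no information on $\Sigma$, the Bonferroni constant cannot be improved. In the third row a fraction $1-r$ of the noise variance is independent and the rest is arbitrarily correlated. Adaptation is then free for $k\le n^{1-r}$, but no size penalty achieves this. For $r=1/2$ and $k=\sqrt n$, the best penalty has twice the optimal risk.

Section 2 describes the noise classes and the procedures. Section 3 states the main results. Section 4 discusses their scope and related work, and Section 5 contains the proofs.

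# 2 Estimation Procedures

Throughout, $L=\log n$ and $\gamma=L^{1/4}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants.

Fix $0<r\le1$. Let $T=T_n$ be a nonincreasing function on $(0,\infty)$ with $T(t)=n$ for $t<2$ and $T(t)\in\{0\}\cup[t,n]$ for all $t$. Let $\mathcal C(r,T)$ be the set of $n\times n$ correlation matrices whose eigenvalues satisfy
$$\lambda_{\min}\ge1-r,\qquad \sum_{i:\lambda_i\ge t}\lambda_i\le T(t)\quad\text{for all }t>0. \tag{2}$$
The restriction on the values of $T$ loses nothing, since the sum in (2) is either zero or in $[t,n]$. Every class contains $I$, and $r=1$ leaves $\lambda_{\min}$ unconstrained. Taking $T(t)=n1\{t\le n\}$ leaves only the constraint on $\lambda_{\min}$. We call this class $\mathcal N(r)$.

Let $B=B_n\in[1,n]$ be the risk that we are willing to incur at $\theta=0$. For real $0<k\le n$ define, with $\log0=-\infty$,
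$$\tau(k)^2=2\max\Big\{\log\frac nk,\ r\log\frac{T(k)}B\Big\}, \tag{3}$$
$$\tau_P(k)=\max_{0\le q\le r}\Big\{\sqrt{2(1-q)\log(n/k)}+\sqrt{2q\log_+(k/B)}\Big\}. \tag{4}$$
Both functions are at least $\sqrt{2\log(n/k)}$, and both are nonincreasing. For $\tau_P$ and $k>B$ this follows from
$$\tau_P(k)=\sqrt{2\log(n/B)}\,\cos\big((\omega-\omega_0)_+\big),\qquad \sin^2\omega=\frac{\log(k/B)}{\log(n/B)},\quad \sin^2\omega_0=r, \tag{5}$$
where $\omega,\omega_0\in[0,\pi/2]$.

We consider two kinds of procedures. Each selects a set $S$ and puts $\hat\theta_i=y_i1\{i\in S\}$.

**(A) Size penalties.** Let $\mathrm{Pen}:\{0,\dots,n\}\to[0,\infty]$ satisfy $\mathrm{Pen}(0)=0$. The set $S$ minimizes
$$\sum_{i\notin S}y_i^2+\mathrm{Pen}(|S|), \tag{6}$$
with ties broken in any way. For $s=\tau$ or $s=\tau_P$ we use
$$\mathrm{Pen}_s(k)=\sum_{i=1}^ku_i^2,\qquad u_i=s(i/L)+2\gamma. \tag{7}$$

**(B) The gap rule.** Let $N(t)=\#\{i:|y_i|\ge t\}$ and $t_j=\tau(j/L)+2\gamma$. Call $j\in\{1,2,4,\dots\}$, $j\le n$, *admissible* if
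$$N(t_j+\gamma)\ge j\qquad\text{and}\qquad N(t_j)\le L^2j. \tag{8}$$
Let $\hat j$ be the largest admissible $j$, or 1 if there is none. Select $S=\{i:|y_i|\ge t_{\hat j}+\gamma\}$.

The first condition in (8) is of the usual FDR type. The second requires the exceedance counts to level off. If independent noise has lifted $j$ observations from below $t_j$ to above $t_j+\gamma$, it will have left far more than $L^2j$ between these two levels. So (8) rules out this explanation, and only the dependent part of the noise, which has variance $r$, needs a Bonferroni-type correction.

Both procedures take $O(n\log n)$ operations. Neither uses the sparsity of $\theta$.

# 3 Theoretical Properties

Let $\Theta$ be one of the balls
$$l_p[\eta_n]=\Big\{\theta:\sum_i|\theta_i|^p\le n\eta_n\Big\},\quad 0\le p<2,$$
$$m_p[\eta_n]=\big\{\theta:|\theta|_{[i]}\le(n\eta_n/i)^{1/p}\text{ for all }i\big\},\quad 0<p<2.$$
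Here $p$ is fixed, $0^0=0$, and $|\theta|_{[1]}\ge\dots\ge|\theta|_{[n]}$. The effective sparsity is $k_n=n\eta_nL^{-p/2}$. We assume that, for some fixed $b>0$,
$$n^{-1}L^5\le\eta_n\le n^{-b}. \tag{9}$$
Put $\mathcal R(t)=\kappa\,n\eta_nt^{2-p}$, with $\kappa=1$ for $l_p$ balls and $\kappa=2/(2-p)$ for $m_p$ balls. Under (9), the minimax risk for $\Sigma=I$ satisfies
$$R_n(\Theta)\sim\mathcal R\big(\sqrt{2\log(n/k_n)}\big). \tag{10}$$
See Donoho and Johnstone (1994), Johnstone (1994), and equations (12)–(14) of Wu and Zhou (2013).

For a class $\mathcal C$ of correlation matrices, define
$$\mathcal A_n(\Theta,\mathcal C,B)=\inf\Big\{\sup_{\Sigma\in\mathcal C}\sup_{\theta\in\Theta}\mathbb E_{\theta,\Sigma}\|\hat\theta-\theta\|^2:\ \sup_{\Sigma\in\mathcal C}\mathbb E_{0,\Sigma}\|\hat\theta\|^2\le B\Big\},$$
where the infimum is over all estimators. Let $\mathcal A_n^{\rm pen}$ be the same infimum over size penalties.

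The constraint at zero is a minimal form of adaptivity. An estimator that is rate optimal on the smallest $l_0$ ball in (9) satisfies it with $B=L^7$, and all choices $B=n^{o(1)}$ give the same constants below. Larger values of $B$ describe what is gained by giving up the sparsest signals.

**Theorem 1** *Let $\mathcal C=\mathcal C(r,T)$. Assume (9) and $1\le B\le k_n$.*

*(i) For large $n$ the gap rule has risk at most $B$ at $\theta=0$ for every $\Sigma\in\mathcal C$, and*
$$\sup_{\Sigma\in\mathcal C}\sup_{\theta\in\Theta}\mathbb E_{\theta,\Sigma}\|\hat\theta-\theta\|^2\le(1+o(1))\,\mathcal R\big(\tau(k_n/L^2)\big).$$

*(ii) There are $\Sigma_n\in\mathcal C$ such that every estimator with $\mathbb E_{0,\Sigma_n}\|\hat\theta\|^2\le B$, even one that depends on $\Sigma_n$ and $\Theta$, satisfies*
$$\sup_{\theta\in\Theta}\mathbb E_{\theta,\Sigma_n}\|\hat\theta-\theta\|^2\ge(1-o(1))\,\mathcal R\big(\tau(k_nL)\big).$$

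*In particular, if*
$$\tau(k_n/L^2)\sim\tau(k_nL), \tag{11}$$
*then $\mathcal A_n(\Theta,\mathcal C,B)\sim c^*R_n(\Theta)$, where*
$$c^*=\max\Big\{1,\ \frac{r\log(T(k_n)/B)}{\log(n/k_n)}\Big\}^{1-p/2}.$$

Condition (11) always holds for $\mathcal N(r)$. In general it can fail only if $T$ drops by a power of $n$, or to zero, within a logarithmic factor of $k_n$.

Taking $B=k_n$ in (i) shows that the unconstrained minimax risk over every class is asymptotic to $R_n(\Theta)$. Thus $c^*$ is purely a price of adaptation. The next result says when there is no price. It does not require (11).

**Corollary 1** *For a sequence of classes $\mathcal C(r,T_n)$ with $r$ fixed, the following are equivalent.*

*(a) One sequence of estimators has maximal risk over $\mathcal C(r,T_n)\times\Theta$ asymptotic to $R_n(\Theta)$, for every sequence of $l_p$ or $m_p$ balls satisfying (9) for some $b>0$.*

*(b) $\sup_{\Sigma\in\mathcal C(r,T_n)}\operatorname{tr}\Sigma^{1+1/r}\le n^{1/r+o(1)}$.*

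For $r=1$, condition (b) says that the squared correlations sum to at most $n^{1+o(1)}$. We turn next to penalties.

**Theorem 2** *Assume (9) and $1\le B\le k_n$.*

*(i) If $r=1$, the estimator with penalty $\mathrm{Pen}_\tau$ satisfies both conclusions of Theorem 1(i). Hence $\mathcal A_n^{\rm pen}\sim\mathcal A_n$ on $\mathcal C(1,T)$ under (11).*

*(ii) If $0<r<1$, then*
$$\mathcal A_n^{\rm pen}(\Theta,\mathcal N(r),B)\sim\mathcal R\big(\tau_P(k_n)\big),$$
*and $\mathrm{Pen}_{\tau_P}$ attains this risk.*

Let $0<r<1$, $B=n^{o(1)}$ and $k_n=n^{\alpha+o(1)}$ with $0<\alpha<1$. Then $\sin^2\omega\to\alpha$ in (5). For $\omega,\omega_0\in(0,\pi/2)$ we have
$$\cos\big((\omega-\omega_0)_+\big)>\max\{\cos\omega,\ \sin\omega_0\}.$$
So on $\mathcal N(r)$ the ratio $\mathcal A_n^{\rm pen}/\mathcal A_n$ has a limit strictly greater than one, for every $l_p$ and $m_p$ ball.

The most natural case in which (11) can fail is a bound $\lambda_{\max}\le\rho$ with $k_n$ close to $\rho$. For $l_0$ balls we resolve this transition as well.

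**Theorem 3** *Let $\mathcal C$ be the class of correlation matrices with $\lambda_{\max}\le\rho$, where $2\le\rho=\rho_n\le n$ is an integer. Thus $r=1$ and $T(t)=n1\{t\le\rho\}$. Let $\Theta=l_0[k/n]$ satisfy (9), where $k\ge B$ is an integer. Then*
$$\mathcal A_n(\Theta,\mathcal C,B)\sim\psi(k):=2k\log\frac nk+2\min(k,\rho)\log_+\frac kB .$$
*This risk is attained by $\mathrm{Pen}(j)=\sum_{i\le j}\big(\tau(i)^2+10L^{3/4}\big)$.*

# 4 Discussion

## 4.1 Loss in probability

The price in Theorem 1 comes from rare events on which the noise imitates a signal. It disappears if the loss need only be controlled with probability tending to one.

**Proposition 1** *Assume (9), and use the penalty (7) with $s(k)=\sqrt{2\log(n/k)}$. For every $\varepsilon>0$,*
$$\mathbb P_{\theta,\Sigma}\big(\|\hat\theta-\theta\|^2>(1+\varepsilon)R_n(\Theta)\big)\to0$$
*uniformly over $\theta\in\Theta$ and all correlation matrices $\Sigma$.*

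Under dependence, therefore, sharp adaptation in probability and sharp adaptation in risk are different problems.

## 4.2 Scope of the results

The theorems concern the worst case over a class, and the procedures use the bounds $r$ and $T$. A particular matrix in the class may be much easier. We have not determined the constant when (11) fails, apart from Theorem 3. Nor have we found the best penalty when $r<1$ and $T$ is general. The quantities $\gamma$ and $L^2$ in (8) are chosen for the proofs and are not tuned for finite samples.

For $\mathcal N(r)$, joint normality is not needed in Theorem 1(i). The proof applies to $z=\sqrt r\,w+\sqrt{1-r}\,\xi$, where $\xi\sim N(0,I)$ and $w$ is any vector with standard normal marginals that is independent of $\xi$. In this case Lemma 1(a) follows from Markov's inequality alone.

## 4.3 Relations to other work

Sharp adaptation with independent noise has also been obtained for smooth FDR thresholding by Jiang and Zhang (2013) and for SLOPE by Su and Candès (2016).

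For correlated noise, Johnstone and Silverman (1997) showed that the oracle inequality for the universal threshold remains valid. Johnstone and Paul (2014) multiply a complexity penalty by $\lambda_{\max}$ and obtain optimal rates when the condition number is bounded. In Theorem 3, $\lambda_{\max}$ enters only through an additive term. Kotekal and Gao (2023) find minimax rates for equicorrelated noise. Wang, Yang and Tsybakov (2024) study norm estimation and testing with unknown covariance, where the Frobenius norm of $\Sigma$ governs the rates. To our knowledge, the exact price of adaptation under unknown dependence was not known.

In multiple testing, Benjamini and Yekutieli (2001) showed that arbitrary dependence costs at most a logarithmic factor in the FDR level. Proposition 1 is in the same spirit. Efron (2007) emphasized the effect of the root mean square correlation on tail counts. That quantity is the criterion of Corollary 1 when $r=1$.

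Our lower bounds follow the constrained risk idea of Lepski (1990) and Brown and Low (1996), applied to mixtures.

# 5 Proofs

We write $k=k_n$, and $Z$ for a standard normal variable with upper tail $\bar\Phi$. Constants $c,C$ do not depend on $n,\theta,\Sigma,T$ or $B$, and $n$ is taken large.

We use two published inequalities.

* **Gaussian isoperimetry and concentration** (Borell, 1975; Ledoux, 2001). Let $F$ be a $\lambda$-Lipschitz function of a standard Gaussian vector, and let $u\ge0$. If $\mathbb P(F\ge x)\le\bar\Phi(a)$, then $\mathbb P(F\ge x+\lambda u)\le\bar\Phi(a+u)$. Also $\mathbb P(F\ge\mathbb EF+\lambda u)\le e^{-u^2/2}$.
* **Gaussian Brascamp–Lieb inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1). If $\Sigma$ is a correlation matrix with $\lambda_{\max}\le\rho$ and $f\ge0$, then $\mathbb E\prod_if(z_i)\le(\mathbb Ef(Z)^\rho)^{n/\rho}$.

For $x\ge0$ we also have the elementary bounds
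$$\mathbb P(|Z|\ge x)\le e^{-x^2/2},\quad \mathbb E(Z^2-x^2)_+\le2e^{-x^2/2},\quad \mathbb EZ^21\{|Z|\ge x\}\le(x^2+2)e^{-x^2/2}. \tag{12}$$

## 5.1 Technical lemmas

Let $D=\{i:|\theta_i|\ge\gamma\}$ and $d=L^3(|D|+1)$. Let $W_j$ be the sum of the $j$ largest $z_i^2$.

Lemma 1 shows that $\tau$ and $\tau_P$ bound the order statistics of the dependent part of the noise and of the whole noise, respectively.

**Lemma 1** *Let $\Sigma\in\mathcal C(r,T)$ and $1\le j\le2n$.*

*(a) If $v\sim N(0,\Sigma-(1-r)I)$, then*
$$\mathbb P\big(\#\{i:|v_i|\ge\tau(j/L)+\gamma\}\ge j/4\big)\le B/(jL^7).$$

*(b) If $r<1$, the same bound holds with $z$ and $\tau_P$ in place of $v$ and $\tau$.*

Lemma 2 says that noise rarely creates a gap.

**Lemma 2** *If $\Sigma\in\mathcal C(r,T)$ and $j\ge4|D|$, then $j$ is admissible with probability at most $2B/(jL^7)$.*

Lemma 3 bounds the noise retained by a selection rule.

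**Lemma 3** *Suppose that $|y_i|\ge\sqrt{2\log(n/|S|)}+2\gamma$ for all $i\in S$, and that $\mathbb E|S|1\{|S|>d\}\le CB/L^2$. Then $\mathbb E\sum_{i\in S}z_i^2\le2|D|+o(B)$.*

Lemma 4 lists deterministic properties of penalized selection.

**Lemma 4** *Let $S$ minimize (6), where $\mathrm{Pen}(j)=\sum_{i\le j}u_i^2$ and $u_1\ge u_2\ge\dots\ge0$. Then $|y_i|\ge u_{|S|}$ for $i\in S$. Moreover,*
$$\sum_{i\in I}y_i^2\le\mathrm{Pen}(|I|)\ \text{ for }I\subset S^c,\qquad \sum_{i\in S\setminus I}y_i^2\ge\mathrm{Pen}(|S|)-\mathrm{Pen}(|I|)\ \text{ for }I\subset S.$$

Lemma 5 gives the lower bounds for general estimators.

**Lemma 5** *(a) Consider an observation of which $y$ is a function. Let $P$ be its law at $\theta=0$, and $Q$ its law under a prior supported on $\{\|\theta\|^2=V\}$. If $dQ/dP=o_Q(V/B)$, then every estimator with $\mathbb E_P\|\hat\theta\|^2\le B$ has Bayes risk at least $(1-o(1))V$.*

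*(b) Let $P=N(0,I_M)$, and let $Q$ be obtained by adding $h=O(\sqrt L)$ to one uniformly chosen coordinate. Then $dQ/dP=O_Q(1+n^\delta e^{h^2/2}/M)$ for every fixed $\delta>0$.*

Lemma 6 is used only for Theorem 3.

**Lemma 6** *If $\lambda_{\max}(\Sigma)\le\rho$, then $\mathbb P\big(W_j>\psi(j)+3j\sqrt L\big)\le(B/j)e^{-\sqrt L}$ for $1\le j\le n$.*

## 5.2 An outline of the proofs

The loss of a selection rule is
$$\|\hat\theta-\theta\|^2=\sum_{i\in S}z_i^2+U,\qquad U=\sum_{i\notin S}\theta_i^2 .$$
For the upper bounds, Lemma 3 makes the first term negligible, and we compare $U$ with the bias of a fixed threshold. For the lower bounds, we align the signal with a latent factor of the noise.

We need two facts about $\Theta$. First, for $\theta\in\Theta$ and $t>0$,
$$\sum_i\min(\theta_i^2,t^2)\le\mathcal R(t),\qquad |D|\le n\eta_n\gamma^{-p}\le k\sqrt L . \tag{13}$$
For $l_p$ the first bound follows from $\min(x^2,t^2)\le|x|^pt^{2-p}$. For $m_p$ it follows from $\int_0^\infty\min\{(n\eta_n/x)^{2/p},t^2\}\,dx=\mathcal R(t)$.

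Second, let $a\asymp\sqrt L$ and fix $0<\varepsilon<1$. There is a vector $\theta^\circ\in\Theta$ with $m\asymp k$ nonzero entries, all in $(0,a]$, such that
$$\|\theta^\circ\|^2\ge(1-\varepsilon)\mathcal R(a)\asymp kL . \tag{14}$$
For $l_p$, take $\lfloor n\eta_na^{-p}\rfloor$ entries equal to $a$. For $m_p$, take the entries $\min\{a,(n\eta_n/i)^{1/p}\}$ for $i\le C_\varepsilon n\eta_na^{-p}$, with $C_\varepsilon$ large.

## 5.3 Proofs of theorems

### 5.3.1 Lower bound for Theorem 1

If $\tau(kL)^2=2\log(n/(kL))$, take $\Sigma_n=I$ and use (10). Otherwise put $T_0=T(kL)$. Then $T_0\ge kL$ and
$$\tau(kL)^2=2r\log(T_0/B)\ge cL.$$

Fix $0<\varepsilon<1$, let $a=(1-\varepsilon)\tau(kL)$, and take $\theta^\circ$ from (14). Let $f\in\mathbb R^m$ consist of its nonzero entries multiplied by $\sqrt r/a$, so that $f_i^2\le r$. Form $M=\lfloor T_0/m\rfloor$ disjoint blocks of $m$ coordinates. In block $l$ let the noise be
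$$z_{l,i}=f_ig_l+\sqrt{1-f_i^2}\,\xi_{l,i}, \tag{15}$$
where all $g_l$ and $\xi_{l,i}$ are independent standard normal. The remaining coordinates have independent noise.

Each block has covariance $ff^\top+\operatorname{diag}(1-f_i^2)$. Its eigenvalues are at least $1-r$. At most one exceeds 1, and that one is at most the trace $m\le kL$. The sum in (2) therefore vanishes for $t>m$, and is at most $Mm\le T_0\le T(t)$ for $2\le t\le m$. So the matrix belongs to $\mathcal C(r,T)$.

Place $\theta^\circ$ on a uniformly chosen block. This amounts to adding $h=a/\sqrt r$ to one of the $g_l$. Since $h^2/2\le(1-\varepsilon)\log(T_0/B)$ and $M\ge T_0/(2m)$,
$$\frac{e^{h^2/2}}M\le\frac{2m}B\Big(\frac{T_0}B\Big)^{-\varepsilon}\le\frac{2m}B\,n^{-c\varepsilon}.$$
Apply Lemma 5 with the factors and the independent noise terms as the observation. Part (b) and $B\le k$ give $dQ/dP=O_Q(k/B)$, while $V=\|\theta^\circ\|^2\asymp kL$. By part (a), the Bayes risk is at least $(1-o(1))(1-\varepsilon)\mathcal R(a)$. Letting $\varepsilon\to0$ slowly proves (ii). ∎

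### 5.3.2 Upper bound for Theorem 1

**The noise term.** We verify the hypotheses of Lemma 3. If some $j$ is admissible, then $\hat j\le|S|\le L^2\hat j$. Otherwise $\hat j=1$. In both cases the first hypothesis holds.

If $\hat j$ is admissible and $|S|>d$, then $\hat j\ge4|D|$. By Lemma 2, this case contributes at most
$$\sum_{j\text{ dyadic}}L^2j\cdot\frac{2B}{jL^7}\le\frac{CB}{L^4}$$
to $\mathbb E|S|1\{|S|>d\}$. If no $j$ is admissible and $|S|>d$, then
$$|S|\le2|S\setminus D|\le2\#\{i:|z_i|\ge t_1\},$$
which has mean at most $2e^{-2\gamma^2}$.

So Lemma 3 applies. At $\theta=0$ it gives risk $o(B)$. On $\Theta$ it gives $\mathbb E\sum_{S}z_i^2=o(kL)$, by (13).

**The bias term.** Let $j_0$ be the power of two in $(k/(2\sqrt L),\,k/\sqrt L]$. Put
$$\bar t=t_{j_0}+\gamma\le\tau(k/L^2)+3\gamma,\qquad I=\{i\in D\setminus S:|y_i|\ge\bar t\}.$$
By (12) and (13), $\mathbb EN(t_{j_0})\le k\sqrt L+j_0$. So the event $N(t_{j_0})\le L^2j_0$ has probability at least $1-3/L$.

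On this event $|I|<j_0$. Indeed, either $N(\bar t)<j_0$, or $j_0$ is admissible and $I$ is empty. Hence
$$\mathbb E|I|\le j_0+3|D|/L\le4k/\sqrt L.$$

The threshold never exceeds $t_1+\gamma\le2\sqrt L$. Thus for $i\notin S$,
$$|\theta_i|\le\min(|\theta_i|,\bar t)+|z_i|1\{i\in D\}+2\sqrt L\,1\{i\in I\}.$$
Minkowski's inequality and (13) give
$$(\mathbb EU)^{1/2}\le\mathcal R(\bar t)^{1/2}+C(k\sqrt L)^{1/2}.$$
Since $\tau(k/L^2)\asymp\sqrt L$ and $\gamma=o(\sqrt L)$, this proves (i). ∎

### 5.3.3 Proof of Corollary 1

Let $K=\sup_{t\ge1}t^{1/r}T(t)$, so that $K\ge n$. Grouping the eigenvalues dyadically gives $\operatorname{tr}\Sigma^{1+1/r}\le CLK$ on the class.

In the other direction, let $t\ge1$ and $T(t)>0$. Use (15) with $m=\lfloor t\rfloor$, $f_i=\sqrt r$ and $M=\lfloor T(t)/m\rfloor$. This matrix is in the class, and
$$\operatorname{tr}\Sigma^{1+1/r}\ge M(rm)^{1+1/r}\ge ct^{1/r}T(t).$$
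Thus (b) is equivalent to
$$r\log T(t)\le\log(n/t)+o(L)\quad\text{uniformly in }1\le t\le n. \tag{16}$$
Under (16), Theorem 1(i) with $B=1$, together with (10), gives (a).

Suppose that (16) fails. Then along a subsequence there are $x_n\in[1,n]$ with $r\log T(x_n)\ge\log(n/x_n)+\delta L$, for some $\delta>0$. Since $T\le n$, we have $x_n\ge n^\delta$. Take $p=0$ and $k=x_nn^{-\delta/2}/L$, which satisfies (9).

An estimator as in (a) has risk at most $B=L^7$ at zero, as the ball $l_0[L^5/n]$ shows. For this $B$,
$$\tau(kL)^2\ge2\log(n/k)+\delta L-o(L).$$
Theorem 1(ii) now contradicts (a). ∎

### 5.3.4 Upper bounds for Theorem 2 and Proposition 1

Let $s=\tau$ in case (i), where $v$ has the law of $z$, and let $s=\tau_P$ in case (ii). Lemma 4 gives the first hypothesis of Lemma 3.

Suppose that $|S|>d$, and let $j$ be the power of two with $j/2<|S|\le j$. More than $j/4$ selected coordinates lie outside $D$. Each of them satisfies
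$$|z_i|\ge u_{|S|}-\gamma\ge s(j/L)+\gamma. \tag{17}$$
Summing the bound of Lemma 1 over $j$ gives $\mathbb E|S|1\{|S|>d\}\le CB/L^6$. By Lemma 3, the risk at zero is $o(B)$ and the noise term on $\Theta$ is $o(kL)$.

For the bias, let $j_0=\lceil k/\sqrt L\rceil$ and $\bar t=u_{j_0}\le s(k/L^2)+2\gamma$. Put $I=\{i\notin S:|\theta_i|>\bar t\}$, a subset of $D$. By Lemma 4,
$$\sum_{i\in I}y_i^2\le\mathrm{Pen}_s(|I|)\le|I|\bar t^2+4Lj_0.$$
The triangle inequality and (13) give
$$U^{1/2}\le\big(\mathcal R(\bar t)+4Lj_0\big)^{1/2}+\Big(\sum_{i\in D}z_i^2\Big)^{1/2}. \tag{18}$$
Hence $\mathbb EU\le(1+o(1))\mathcal R(s(k/L^2))$. Since $\tau_P(k/L^2)\sim\tau_P(k)$, both upper bounds follow.

For Proposition 1, Markov's inequality shows that, for any $\Sigma$, the probability that at least $j/4$ coordinates satisfy $|z_i|\ge s(j/L)+\gamma$ is at most $4e^{-\gamma^2/2}/L$. By (17), $\mathbb P(|S|>d)\to0$. On $\{|S|\le d\}$, the proof of Lemma 3 bounds the noise term by a variable of mean $O(|D|+1)=o(kL)$. The claim follows from (18), (10) and Markov's inequality. ∎

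### 5.3.5 Lower bound for Theorem 2(ii)

Write $\tau_P=\tau_P(k)$, $X=\log(n/k)$ and $Y=\log(k/B)$. Fix a large constant $C_1$. We have $n\bar\Phi(\sqrt{2X}-1)/k\to\infty$. So, with probability tending to one, at least $C_1k$ among any given $\lfloor n/2\rfloor$ independent standard normals exceed $\sqrt{2X}-1$.

**The constraint at zero forces a large penalty.** Let $q$ attain the maximum in (4), and take $z_i=\sqrt q\,g+\sqrt{1-q}\,\xi_i$. Its covariance lies in $\mathcal N(r)$. Since $\mathbb P(g\ge\sqrt{2Y}-1)\ge ce^{-Y}$,
$$\mathbb P\big(W_j\ge j(\tau_P-2)^2\big)\ge cB/k\qquad(j\le C_1k).$$
At $\theta=0$ the loss is $W_{|S|}\ge W_{|S|}-\mathrm{Pen}(|S|)\ge W_j-\mathrm{Pen}(j)$. Thus $\mathbb E(W_j-\mathrm{Pen}(j))_+\le B$, which gives
$$\mathrm{Pen}(j)\ge j(\tau_P-2)^2-Ck\qquad(j\le C_1k). \tag{19}$$

**Such a penalty has large risk at $\Sigma=I$.** Fix a small $\varepsilon>0$. Put $a=(1-2\varepsilon)\tau_P$ and $a'=(1-\varepsilon)\tau_P$. If $a\le\sqrt{2X}$, then (10) already gives the lower bound $(1-o(1))\mathcal R(a)$.

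Otherwise take $\Sigma=I$ and $\theta=\theta^\circ$ from (14). Since $a'-a\asymp\sqrt L$, (12) gives
$$\mathbb E\sum_i(y_i^2-a'^2)_+\le2k+o(m).$$
So, uniformly in $j$, the $j$ largest $y_i^2$ sum to at most $ja'^2+O_P(k)$. Fix $\delta>0$. By (19), with probability tending to one the empty model beats every model of size between $\delta k$ and $C_1k$. Two cases remain.

* If $|S|<\delta k$, the loss is at least $\|\theta^\circ\|^2-\delta ka^2$.
* If $|S|>C_1k$, then $S$ contains the $\lfloor C_1k\rfloor-m$ null observations of largest magnitude. With probability tending to one their squares sum to at least $(\lfloor C_1k\rfloor-m)(\sqrt{2X}-1)^2$. This exceeds $\|\theta^\circ\|^2$ when $C_1$ is large, because $X\asymp L$.

Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof. ∎

### 5.3.6 Proof of Theorem 3

**Lower bound.** We may pass to subsequences. If $k/\rho\to\infty$, then $\psi(k)\sim2k\log(n/k)$ and (10) applies. So suppose that $k/\rho$ is bounded. Write $k=m_1+\dots+m_J$, with $J$ bounded, $m_1=\min(k,\rho)$ and $1\le m_l\le\rho$.

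Take $J$ disjoint zones of $\lfloor n/J\rfloor$ coordinates. Cut zone $l$ into at least $cn/k$ blocks of size $m_l$. Let the noise be constant within blocks and otherwise independent, so that $\lambda_{\max}\le\rho$. Independently in each zone, put the value $h_l$ on one uniformly chosen block, where
$$h_1^2=2(1-\varepsilon)\log(n/B),\qquad h_l^2=2(1-\varepsilon)\log(n/k)\quad(l\ge2).$$
Then $\|\theta\|^2=(1-\varepsilon)\psi(k)\asymp kL$. The likelihood ratio is a product over zones. By Lemma 5(b), its first factor is $O_Q(k/B)$ and the others are $O_Q(1)$. Apply Lemma 5(a) and let $\varepsilon\to0$.

**Upper bound.** Let $\Psi(j)=\sum_{i\le j}\tau(i)^2$. Here $\tau(i)^2$ equals $2\log(n/\min(i,B))$ for $i\le\rho$, and $2\log(n/i)$ for $i>\rho$. It follows that
$$\psi(j)\le\Psi(j)\le\psi(j)+2j.$$
The increments of the penalty are nonincreasing, at most $3L$, and at least $(\sqrt{2\log(n/i)}+2\gamma)^2$.

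Suppose that $|S|=j>d$. Lemma 4 with $I=S\cap D$ gives $\sum_{S\setminus D}y_i^2\ge\mathrm{Pen}(j)-j$. Hence
$$W_j\ge\big(\sqrt{\mathrm{Pen}(j)-j}-\gamma\sqrt j\big)^2\ge\Psi(j)+5jL^{3/4}.$$

There are $O(L^2)$ integers up to $n$ of the form $j'=\lceil(1+1/L)^l\rceil$, $l\ge0$. One of them satisfies $j'\le j\le(1+1/L)j'$. Since $W_j/j\le W_{j'}/j'$ and $\Psi(j')\le2j'L$, the last display forces $W_{j'}>\psi(j')+3j'\sqrt L$. Lemma 6 now yields
$$\mathbb E|S|1\{|S|>d\}\le CL^2Be^{-\sqrt L}.$$

By Lemma 3, the risk at zero is $o(B)$ and the noise term on $\Theta$ is $O(k)$. Lemma 4 with $I=\operatorname{supp}(\theta)\setminus S$ gives $(\mathbb EU)^{1/2}\le\mathrm{Pen}(k)^{1/2}+\sqrt k$. Finally, $\mathrm{Pen}(k)\sim\psi(k)$. ∎

## 5.4 Proofs of lemmas

### 5.4.1 Proof of Lemma 1

(a) Write $\Sigma-(1-r)I=H+H'$, where $H$ is the part on the eigenspaces of $\Sigma$ with eigenvalue at least $j/L$. Both parts are positive semidefinite, $\operatorname{tr}H\le T(j/L)$, and $\lambda_{\max}(H')\le j/L$.

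Let $E=\{i:H_{ii}>1/L\}$, so that $|E|\le LT(j/L)$. Put $x=\tau(j/L)+\gamma$. On the event in the lemma, either $E$ or $E^c$ contains at least $j/8$ coordinates with $|v_i|\ge x$.

Each $v_i$ has variance $r$. By Markov's inequality and (3), the first possibility has probability at most
$$\frac8j\,LT(j/L)\,e^{-x^2/(2r)}\le\frac{8LB}je^{-\gamma^2/2}.$$

For the second, let $m=\lceil j/8\rceil$. Let $F$ be the supremum of $\langle w,v\rangle$ over unit vectors $w$ supported on at most $m$ coordinates of $E^c$. Each of these forms has variance
$$w^\top Hw+w^\top H'w\le m/L+j/L\le9m/L.$$
So $F$ is a $3\sqrt{m/L}$-Lipschitz function of a standard Gaussian vector. With $u^2=2\log(n/m)$, (12) gives
$$\mathbb EF^2\le mu^2+n\mathbb E(Z^2-u^2)_+\le2m\log(en/m)\le m\,\tau(j/L)^2.$$
The second possibility implies $F\ge x\sqrt m\ge\mathbb EF+\gamma\sqrt m$, which has probability at most $e^{-\gamma^2L/18}$. Since $\gamma^2=\sqrt L$, the two bounds sum to at most $B/(jL^7)$.

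(b) Let $m=\lceil j/4\rceil$ and $F=(W_m/m)^{1/2}$. Every $m\times m$ principal submatrix of $\Sigma$ has norm at most $1-r+rm$. So $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, with $\lambda=\sqrt r+m^{-1/2}$. With $a=1-1/L$, Jensen's inequality gives
$$\mathbb Ee^{aW_m/(2m)}\le\frac1m\sum_i\mathbb Ee^{az_i^2/2}=\frac nm\sqrt L . \tag{20}$$

Put
$$X=\log\frac{nL}j,\qquad Y=\log_+\frac j{LB},\qquad \beta=\min\Big\{Y,\frac{rX}{1-r}\Big\}.$$
The maximum in (4) is attained at $q=\min\{r,Y/(X+Y)\}$. Checking the two cases gives
$$\tau_P(j/L)=\sqrt{2(X+\beta)}+\sqrt r\big(\sqrt{2Y}-\sqrt{2\beta}\big).$$

Let $x_0=\sqrt{2(X+\beta)}+\gamma/2$, so that $x_0^2\le3L$. By (20),
$$\mathbb P(F\ge x_0)\le Ce^{-\beta-\gamma^2/8}\le\bar\Phi(\sqrt{2\beta}).$$
The last step uses $\beta\le L$ and $\bar\Phi(x)\ge ce^{-x^2/2}/(1+x)$.

Now apply isoperimetry with $u=\sqrt{2Y}-\sqrt{2\beta}+\gamma/8$. Since $Y\le L$, and $Y>0$ only if $j>L$, we have $\sqrt{2Y/m}\le3$. Thus $x_0+\lambda u\le\tau_P(j/L)+\gamma$, and
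$$\mathbb P\big(F\ge\tau_P(j/L)+\gamma\big)\le\bar\Phi\big(\sqrt{2Y}+\gamma/8\big)\le\frac{LB}je^{-\gamma^2/128}\le\frac B{jL^7}.$$
The event in the lemma implies $F\ge\tau_P(j/L)+\gamma$. ∎

### 5.4.2 Proof of Lemma 2

Write $z=v+\sqrt{1-r}\,\xi$, with $v$ as in Lemma 1(a) and $\xi\sim N(0,I)$ independent of $v$. Let $G=\{i:|\theta_i+v_i|\ge t_j\}$. Every $i\in G\setminus D$ has $|v_i|\ge\tau(j/L)+\gamma$. So $|G|\le j/2$ outside an event of probability at most $B/(jL^7)$.

For $x,u\ge0$ we have $\bar\Phi(x+u)\le e^{-u^2/2}\bar\Phi(x)$. Applying this to each tail gives, for $i\notin G$,
$$\mathbb P(|y_i|\ge t_j+\gamma\mid v)\le e^{-\gamma^2/2}\,\mathbb P(|y_i|\ge t_j\mid v).$$
When $r=1$ both sides vanish.

Condition on $v$ and on the set $I=\{i\notin G:|y_i|\ge t_j\}$. The events $\{|y_i|\ge t_j+\gamma\}$, $i\in I$, are then independent, and each has probability at most $e^{-\gamma^2/2}$. If $j$ is admissible and $|G|\le j/2$, then $|I|\le L^2j$ and at least $l=\lceil j/2\rceil$ of these events occur. When $|I|\le L^2j$, the conditional probability of this is at most
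$$\binom{|I|}le^{-l\gamma^2/2}\le\big(2eL^2e^{-\gamma^2/2}\big)^l\le e^{-j\gamma^2/8}\le\frac1{jL^7}.$$
Adding the two bounds and using $B\ge1$ completes the proof. ∎

### 5.4.3 Proof of Lemma 3

Let $x=\sqrt{2\log_+(n/d)}+\gamma$. On $\{|S|\le d\}$, every $i\in S\setminus D$ has $|z_i|\ge x$. So on this event
$$\sum_{i\in S}z_i^2\le\sum_{i\in D}z_i^2+\sum_iz_i^21\{|z_i|\ge x\}.$$
By (12), the right side has mean at most $|D|+CLd\,e^{-\gamma^2/2}=|D|+o(|D|+1)$.

On $\{|S|>d\}$ we use
$$\sum_{i\in S}z_i^2\le6L|S|+\sum_iz_i^21\{z_i^2>6L\}.$$
This contributes at most $CB/L+o(1)$. Since $B\ge1$, the lemma follows. ∎

### 5.4.4 Proof of Lemma 4

Compare the value of (6) at $S$ with its values at $S\setminus\{i\}$, $S\cup I$ and $I$, respectively. In the second comparison, the nonincreasing increments give $\mathrm{Pen}(|S|+|I|)-\mathrm{Pen}(|S|)\le\mathrm{Pen}(|I|)$. ∎

### 5.4.5 Proof of Lemma 5

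(a) Fix $0<\delta<1$, and let $\Lambda=dQ/dP$. By Markov's inequality under $P$,
$$Q\big(\|\hat\theta\|^2\ge\delta^2V\big)\le Q\Big(\Lambda>\frac{\delta^3V}B\Big)+\frac{\delta^3V}B\cdot\frac B{\delta^2V}=o(1)+\delta .$$
On the complementary event the loss is at least $(1-\delta)^2V$. Let $\delta\to0$.

(b) The likelihood ratio is $M^{-1}\sum_le^{hg_l-h^2/2}$. Under $Q$, the shifted coordinate contributes $M^{-1}e^{h^2/2+hZ}$, where $hZ=O_Q(\sqrt L)$. The other terms have total mean at most one. ∎

### 5.4.6 Proof of Lemma 6

Let $a=1-1/L$ and $w=2\log(n/j)+\log L$. Then
$$aW_j\le jw+\sum_i(az_i^2-w)_+,\qquad \mathbb Ee^{(aZ^2-w)_+/2}\le1+e^{-w/2}\sqrt L=1+\frac jn.$$
The Brascamp–Lieb inequality with $f(x)=\exp\{(ax^2-w)_+/(2\rho)\}$ gives
$$\mathbb E\exp\Big\{\frac{aW_j-j(w+2)}{2\rho}\Big\}\le1 .$$
By (20), which holds for every correlation matrix, the same bound is true with $j$ in place of $\rho$. Therefore, for $x\ge0$,
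$$\mathbb P\big(aW_j>j(w+2)+2\min(j,\rho)\,x\big)\le e^{-x}.$$
Take $x=\log_+(j/B)+\sqrt L$, divide by $a$, and use $\psi(j)\le2jL$. ∎
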